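# Balanced Optimization without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast one can select an assignment, or more generally a common base of two matroids, whose largest and smallest costs are as close as possible. Detecting a 4-clique in an $n$-node graph is reduced to a Balanced Assignment Problem of order $N=n^{1+o(1)}$. Hence the $O(N^4)$ algorithm of Martello, Pulleyblank, Toth and de Werra from 1984 has the optimal exponent among combinatorial algorithms, unless the combinatorial 4-clique hypothesis fails. For matroid intersection on $m$ elements, the rank query complexity is shown to be $m^2$ up to logarithmic factors, unconditionally. Finally, both barriers disappear if an $\varepsilon$ fraction of the solution may be missing. Even for weighted polymatroid intersection, the optimal spread is then reached in the time of $2^{O(1/\varepsilon)}\log m$ approximate intersection computations.

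## 1 Introduction

A balanced optimization problem asks for a feasible solution whose largest and smallest components differ as little as possible. The subject was started by Martello, Pulleyblank, Toth and de Werra [19]. They sort the $m$ elements by cost, slide a window along the list, and test $O(m)$ windows for feasibility. We call this method the *sweep*. For the Balanced Assignment Problem with an $N\times N$ cost matrix it takes $O(N^4)$ time. Related schemes were given by Camerini, Maffioli, Martello and Toth [4] and by Duin and Volgenant [8]. For spanning trees, Galil and Schieber [12] reached nearly linear time. For assignments, we know of no combinatorial algorithm with an exponent below 4, although the one-sided (bottleneck) problem is solvable in $N^{2+o(1)}$ time by binary search and the algorithm of Chuzhoy and Khanna [7].

A second line of work balances the values of a flow. It was initiated by Scutellà [25] and extended to submodular flows by Jüttner and Szabó [15]. There the least width of a feasible window is a convex function of its position, and Newton-type steps replace the sweep. Weights and integrality are treated separately in [15]. When both are imposed, convexity is lost. If each edge has just two admissible flow values, we are back at selecting elements whose costs lie in a short interval.

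This paper asks whether the sweep can be avoided in these nonconvex problems. For exact solutions the answer is negative. Section 3 reduces 4-clique detection to balanced assignments, paths and arborescences on almost the same number of nodes. Section 4 proves that the sweep is optimal for matroid intersection in the rank oracle model, up to logarithmic factors. For nearly feasible solutions the answer is positive. Section 5 proves a substitute for convexity, valid for every weighted polymatroid intersection, and uses it to reduce the balanced problem to the ordinary one with logarithmic overhead. A version for submodular flows is also given.

The work closest to Section 3 is that of Saha, Vassilevska Williams, Xu and Ye [22], who derived lower bounds for partially dynamic shortest and bottleneck paths from 4-clique hypotheses. Our final clique test is of the same kind. In their setting an edge carries two independent numbers, an update time and a weight. In a balanced problem it carries only one, and overcoming this is the main part of the proof. For that we use the sphere argument of Behrend [2] recursively, in the spirit of the graphs of Ruzsa and Szemerédi [21].

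Closest to Section 5 are the reduction of Peng and Rubinstein [20] for sliding windows, which needs an incremental algorithm with worst-case update time, and the framework of Chen, Sidford and Tu [6], which allows only deletions. Our reduction needs only a static algorithm.

## 2 Preliminaries

**Definition 2.1.** Let $E=\{e_1,\dots,e_m\}$ be a ground set with costs $c(e_1)\le\dots\le c(e_m)$. The *spread* of $F\subseteq E$ is
$$\sigma(F):=\max_{e\in F}c(e)-\min_{e\in F}c(e),$$
with $\sigma(\emptyset):=0$. A *window* is a set $[l,r]:=\{e_l,\dots,e_r\}$.

**Definition 2.2.** A sequence $(F_j)$ of subsets of $E$ is *sliding* if there is a partition $E=E^+\cup E^-$ such that $F_j\cap E^+$ is nondecreasing and $F_j\cap E^-$ is nonincreasing in $j$.

Windows that move to the right and share an element form a sliding sequence. The converse also holds.

**Claim 2.3.** *Let $F_1,\dots,F_T$ be a sliding sequence with union $E$. There are integer costs in $[-T,T]$ such that a set has spread at most $T$ if and only if it is contained in some $F_\tau$.*

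*Proof.* Give cost $\tau$ to the elements of $E^+$ that first appear in $F_\tau$, and cost $\tau-T$ to the elements of $E^-$ that last appear in $F_\tau$. Then $F_\tau$ consists of the elements with cost between $\tau-T$ and $\tau$. A set with spread at most $T$ and largest cost $\gamma$ lies in $F_{\max(1,\gamma)}$. ∎

A *polymatroid function* is a nondecreasing submodular function $f$ with $f(\emptyset)=0$. Its polymatroid is
$$P(f):=\{x\in\mathbb R_+^E: x(X)\le f(X)\ \ \forall X\subseteq E\}.$$
We use the following known results.

**Theorem 2.4** (see [24, Chapters 44 and 46]). *Polymatroid functions $f,g$ satisfy $P(f+g)=P(f)+P(g)$. If they are integer valued, then $P(f)\cap P(g)$ is an integral polytope.*

**Theorem 2.5** (see [24, Chapter 41]). *Let $I$ be independent in the matroids $M_1$ and $M_2$. A larger common independent set exists if and only if there is a sequence $x_0,y_1,x_1,\dots,y_k,x_k$ with $x_i\notin I$ and $y_i\in I$ such that*

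- *$I+x_0$ is independent in $M_1$ and $I+x_k$ is independent in $M_2$;*
- *each $y_i$ lies on the $M_2$-circuit of $I+x_{i-1}$ and on the $M_1$-circuit of $I+x_i$.*

**Theorem 2.6** (Kalyanasundaram and Schnitger [16]). *Two players holding subsets of a $k$-element set must exchange $\Omega(k)$ bits to decide whether the subsets intersect, even with shared randomness and error probability $1/3$.*

For a digraph $(V,A)$ and $x\in\mathbb R^A$, let $\varrho_x(X)$ and $\delta_x(X)$ be the sums of $x$ over the edges entering and leaving $X\subseteq V$, and let $\partial_x:=\varrho_x-\delta_x$. Given a submodular function $b$, the vector $x$ is a *submodular flow* if $\partial_x\le b$.

**Theorem 2.7** (Frank [10]). *For $u\ge0$, a submodular flow with $0\le x\le u$ exists if and only if $b(X)+\delta_u(X)\ge0$ for all $X\subseteq V$.*

The *combinatorial 4-clique hypothesis* states that, for every $\gamma<4$, no combinatorial algorithm detects a 4-clique in an $n$-node graph in $O(n^\gamma)$ time (see [1, 22]). As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. The algebraic algorithm of Eisenbrand and Grandoni [9] would take cubic time even if the matrix multiplication exponent $\omega$ were 2.

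## 3 Balanced Assignments

**Problem 3.1.** Given an $N\times N$ cost matrix, find a set of minimum spread that contains exactly one entry of each row and each column.

In this section the following theorem is proved.

**Theorem 3.2.** *From a graph $H$ with $n$ nodes one can construct, in $n^{2+o(1)}$ time, a number $T$ and a matrix of order $n^{1+o(1)}$ with polynomially bounded integer costs, such that $H$ has a 4-clique if and only if some assignment has spread at most $T$.*

*The same holds for $s$–$t$ paths in acyclic digraphs and for spanning arborescences, in digraphs with $n^{1+o(1)}$ nodes and no parallel edges.*

The construction is deterministic and combinatorial, so we get the following.

**Corollary 3.3.** *An $O(N^\gamma)$ algorithm with $\gamma\ge2$ for any of these three problems gives an $n^{\gamma+o(1)}$ algorithm for 4-clique detection. Under the combinatorial 4-clique hypothesis, combinatorial algorithms for them need $N^{4-o(1)}$ time.*

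### 3.1 Timed Networks

**Definition 3.4.** A *timed network* over the times $1,\dots,T$ is an acyclic digraph without parallel edges in which every edge is present either from some time on or up to some time. A *permanent* edge is always present. Some nodes are designated as inputs and others as outputs. The network *connects* an input to an output at time $\tau$ if the edges present at $\tau$ contain a path from the former to the latter.

The sets of present edges form a sliding sequence. A connection that exists only during $[\tau_1,\tau_2]$ can be made from two edges in series, one present from $\tau_1$ on and the other up to $\tau_2$. This uses a private middle node. We need $n^2$ such connections and can afford only about $n$ nodes.

**Lemma 3.5.** *Let $L\ge2$, $n=L^{L^2}$ and $T=n^2$. Cut the times into $n$ consecutive phases of length $n$. For each phase and each $x\in\{1,\dots,n\}$, let a possibly empty subinterval of that phase be prescribed.*

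*In $n^{2+o(1)}$ time one can build a timed network with $n$ inputs, $n$ outputs and $n^{1+O(1/\log L)}$ nodes. It connects input $x$ to output $x$ exactly during the intervals prescribed for $x$, and never connects input $x$ to another output.*

*Proof.* Let
$$\Sigma:=\{0,\dots,L-1\}^L,\qquad \Gamma:=\{0,\dots,3L-1\}^L,\qquad K:=|\Sigma|,$$
so that $n=K^L$. For $0\le\ell\le L$, regard the elements of $\Sigma^\ell$ and $\Gamma^\ell$ as integer vectors of length $\ell L$. Cut the times into $K^\ell$ equal intervals $J(p)$, indexed by $p\in\Sigma^\ell$ in lexicographic order. Then $J(pp')\subseteq J(p)$ for a concatenation $pp'$, and the intervals of level $L$ are the phases.

For $p,x\in\Sigma^\ell$ define the *signature*
$$s(p,x):=\big(\langle p,p\rangle,\langle p,x\rangle\big)\in S:=\{0,\dots,L^4-1\}^2 .$$
Put $D:=|S|=L^8$ and $g_\ell:=K(3D|\Gamma|)^\ell$.

We prove two statements by induction. In both, $Y$ is an arbitrary nonempty finite set, $k\in\{0,2\}$, and the inputs and the outputs are each labelled by $\Gamma^\ell\times Y$.

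**A($\ell$).** Let a partial map $\varphi_{p,x}:Y\to Y$ be given for all $p,x\in\Sigma^\ell$. There is a timed network with at most $g_\ell|Y|$ nodes whose connections at each time in $J(p)$ are exactly
$$(x+kp,\,y)\longrightarrow(x,\,\varphi_{p,x}(y)),\qquad x\in\Sigma^\ell,\ y\in\operatorname{dom}\varphi_{p,x}.$$

**B($\ell$).** For all $p,x\in\Sigma^\ell$, let a list of at most $K|Y|$ triples $(y,y',J)$ be given, where $y,y'\in Y$ and $J\subseteq J(p)$ is a nonempty interval. There is a timed network with at most $3Dg_\ell|Y|$ nodes whose connections at each time $\tau\in J(p)$ are exactly
$$(x+kp,\,y)\longrightarrow(x,\,y'),$$
for all $x\in\Sigma^\ell$ and all triples $(y,y',J)$ in the list of $(p,x)$ with $\tau\in J$.

Statement A(0) holds with permanent edges and $2|Y|\le g_0|Y|$ nodes.

*A($\ell$) implies B($\ell$).* Apply A($\ell$) twice with the set $Y\times S$. We obtain networks $\mathcal N_1$ and $\mathcal N_2$ whose connections during $J(p)$ are
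$$\begin{aligned}
\mathcal N_1:&\quad (x+kp,\,y,\,0)\longrightarrow(x,\,y,\,s(p,x)),\\
\mathcal N_2:&\quad (x+2p,\,y,\,s(p,x))\longrightarrow(x,\,y,\,0),
\end{aligned}$$
for all $x\in\Sigma^\ell$ and $y\in Y$. The new inputs are the inputs of $\mathcal N_1$ with last component $0$. The new outputs are the outputs of $\mathcal N_2$ with last component $0$.

Add middle nodes labelled by $\Gamma^\ell\times\{1,\dots,K|Y|\}\times S$. If the $i$-th triple in the list of $(p,x)$ is $(y,y',[\tau_1,\tau_2])$ and $s=s(p,x)$, add the two edges
$$(x,y,s)\longrightarrow(x+p,i,s)\longrightarrow(x+2p,y',s).$$
They lead from an output of $\mathcal N_1$ through a middle node to an input of $\mathcal N_2$. The first is present from $\tau_1$ on, and the second up to $\tau_2$. The ends of either edge determine $x$, $p$ and $i$, so no parallel edges arise. The number of nodes is at most
$$2g_\ell D|Y|+|\Gamma|^\ell KD|Y|\le3Dg_\ell|Y|.$$

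All required connections clearly exist. To see that there are no others, consider a path from an input to an output at a time $\tau\in J(p)$. It starts at some $(x+kp,y,0)$ and leaves $\mathcal N_1$ at $(x,y,s)$, where $s=s(p,x)$. Its next edge comes from the $i$-th triple of some pair $(p',x)$. The following edge comes from the $i$-th triple of some pair $(p'',x'')$ with $x''+p''=x+p'$. Both pairs have signature $s$, hence
$$\|p'\|=\|p''\|=\|p\|. \tag{1}$$

The path enters $\mathcal N_2$ at an input with first component $x+p'+p''$ and last component $s$. Since it crosses $\mathcal N_2$, there is an $\tilde x\in\Sigma^\ell$ with
$$x+p'+p''=\tilde x+2p\qquad\text{and}\qquad\langle p,\tilde x\rangle=\langle p,x\rangle .$$
Taking the inner product with $p$ gives $\langle p,p'+p''\rangle=2\|p\|^2$. Together with (1), this yields
$$\|p'-p\|^2+\|p''-p\|^2=0 .$$
Thus $p'=p''=p$ and $x''=\tilde x=x$. The two edges therefore belong to the same triple $(y,y',J)$ of $(p,x)$. Both are present, so $\tau\in J$, and the path ends at $(x,y',0)$.

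*B($\ell$) implies A($\ell+1$) for $\ell<L$.* Apply B($\ell$) with the set $\Gamma\times Y$. Let the list of $(p,x)$ consist of the triples
$$\Big((x'+kp',\,y),\ \big(x',\,\varphi_{pp',xx'}(y)\big),\ J(pp')\Big),\qquad p',x'\in\Sigma,\ y\in\operatorname{dom}\varphi_{pp',xx'} .$$
There are at most $K^2|Y|\le K|\Gamma\times Y|$ of them. The resulting network has the required connections, and at most $3Dg_\ell|\Gamma||Y|=g_{\ell+1}|Y|$ nodes.

The lemma is B($L$) with $|Y|=1$ and $k=0$, using only the inputs and outputs labelled by $\Sigma^L$. The number of nodes is at most
$$3Dg_L=L^L\,(3L^8)^{L+1}\,3^{L^2}\,n=n^{1+O(1/\log L)} .$$
The recursion makes $O(2^L)$ calls, each enumerating at most $n^2$ pairs $(p,x)$. Every triple or map value that is written down creates edges of its own, and the network has at most $n^{2+o(1)}$ edges. This gives the running time. ∎

### 3.2 Reduction from 4-Clique

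*Proof of Theorem 3.2.* Add isolated nodes to $H$ until their total number has the form $L^{L^2}$. This changes $n$ only to $n^{1+o(1)}$. Let $V(H)=\{1,\dots,n\}$ and $T=n^2$, and write $(a,b)$ for the $b$-th time of the $a$-th phase.

Take four networks from Lemma 3.5. If $ax$ is not an edge of $H$, the interval of $x$ in phase $a$ is empty in all four. If $ax$ is an edge, the interval is

- the single time $(a,x)$ in the first and the fourth network;
- the whole phase in the second and the third network.

Join output $x$ of each network to input $x'$ of the next one by a permanent edge whenever $xx'\in E(H)$. Add permanent edges from a new node $s$ to the inputs of the first network, and from the outputs of the fourth network to a new node $t$.

An $s$–$t$ path at time $(a,b)$ crosses the four networks at indices $b,x,x',b$. Such a path exists exactly when $ab$, $ax$, $ax'$, $bx$, $xx'$ and $x'b$ are edges of $H$. So $H$ has a 4-clique if and only if an $s$–$t$ path exists at some time. Claim 2.3 now gives the statement for paths. For arborescences rooted at $s$, first add permanent edges from $t$ to all other nodes except $s$.

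For assignments, take a row for each node other than $t$ and a column for each node other than $s$. Let the entry $(u,v)$ be present when the edge $uv$ is, and let the entries $(v,v)$ be permanent. An $s$–$t$ path extends to an assignment by diagonal entries. Conversely, following an assignment of present entries from row $s$ traces an $s$–$t$ path.

Give these entries the costs of Claim 2.3, and give all remaining entries distinct positive multiples of $3T$. Each of the latter differs from every other cost by more than $T$, so none occurs in an assignment of spread at most $T$. ∎

### 3.3 An Upper Bound Using Matrix Multiplication

Corollary 3.3 also leaves little room for algebraic algorithms. The following is an application of the lookahead technique of Sankowski and Mucha [23] and Kavitha [17].

**Theorem 3.6.** *Problem 3.1 can be solved with high probability in $N^{\omega+1+o(1)}$ time.*

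*Proof.* The optimum is a difference of two costs, and the difference of any given rank can be selected in $O(N^2\log N)$ time [11]. By binary search, it suffices to compare the optimum with a given $\sigma$.

Moving an interval of length $\sigma$ along the cost axis switches each entry on and off once. Put random elements of a prime field of size $\Theta(N^3)$ into the entries that are on, and zeros elsewhere. This matrix is singular if those entries contain no assignment. Otherwise it is nonsingular with probability $1-O(N^{-2})$, by the Schwartz–Zippel lemma. So we must test singularity along a known sequence of $2N^2$ additive updates of single entries. Cut this sequence into blocks of $N$ updates.

Consider $k$ updates of a matrix of order $O(k)$. If the order exceeds $2k$, mark $k$ rows and $k$ columns that include the row and the column of every update. Take the Schur complement of a maximal nonsingular submatrix in the unmarked rows and columns. This preserves singularity and commutes with the updates. It leaves a matrix of some order $k+d$ with a fixed $d\times d$ zero submatrix. If $d>k$, the matrix is singular throughout. In all other cases the order is now at most $2k$, and we recurse on the two halves of the updates. Each block therefore takes $N^{\omega+o(1)}$ time. ∎

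## 4 Balanced Matroid Intersections

Now let us look for a common base of minimum spread in two matroids given by oracles. Each step of the sweep needs one search for an augmenting path, which takes $O(m\log m)$ rank queries [5]. The sweep thus uses $O(m^2\log m)$ rank queries, while ordinary matroid intersection needs only $O(m^{3/2}\log m)$ [5]. We show that this gap is unavoidable. The use of communication complexity for such bounds follows Harvey [14].

**Theorem 4.1.** *Every randomized algorithm that finds a common base of minimum spread with probability at least $2/3$ makes $\Omega(m^2/\log m)$ rank queries in the worst case. With independence queries the bound is $\Omega(m^2)$. This holds even for binary matroids.*

*Proof.* Let $S_1,\dots,S_T$ and $S'_1,\dots,S'_T$ be subsets of $\{1,\dots,T\}$. Take linearly independent vectors $o,u_t,v_t,w_t$ $(1\le t\le T)$ over $GF(2)$. Represent two matroids on $m=7T$ elements as follows.

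| | $a_t$ | $y_t$ | $a'_t$ | $z_t$ | $d_t$ | $y'_t$ | $d'_t$ |
|---|---|---|---|---|---|---|---|
| $M_1$ | $o$ | $u_t$ | $u_t$ | $w_t$ | $\sum_{j\in S_t}w_j$ | $v_t$ | $v_t$ |
| $M_2$ | $u_t$ | $u_t$ | $\sum_{j\in S'_t}w_j$ | $w_t$ | $v_t$ | $v_t$ | $o$ |

The set $I$ of all $y_t,y'_t,z_t$ is independent in both matroids, and both have rank $|I|+1$. Define the costs by applying Claim 2.3 to the sliding sequence
$$F_\tau:=I\cup\{a_t,d_t:t\le\tau\}\cup\{a'_t,d'_t:t\ge\tau\}.$$

The sequences of Theorem 2.5 are exactly
$$a_t,\ y_t,\ a'_t,\ z_j,\ d_s,\ y'_s,\ d'_s\qquad\text{with } j\in S'_t\cap S_s .$$
Such a sequence lies in $F_\tau$ if and only if $s=t=\tau$. Hence a common base of spread at most $T$ exists if and only if $S_\tau\cap S'_\tau\ne\emptyset$ for some $\tau$.

This is the intersection problem for two subsets of a $T^2$-element set. A player who knows the sets $S_t$ can answer the queries to $M_1$, and a player who knows the sets $S'_t$ can answer those to $M_2$. They can simulate the algorithm with one bit per independence query and $O(\log m)$ bits per rank query. Theorem 2.6 finishes the proof. ∎

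## 5 Nearly Feasible Balanced Solutions

Let $f_1,f_2$ be integer valued polymatroid functions, let $P:=P(f_1)\cap P(f_2)$, and let $w\in\mathbb R_+^E$ be a profit vector. Put
$$\nu(F):=\max\{wx: x\in P,\ \operatorname{supp}x\subseteq F\}.$$
By Theorem 2.4, this maximum is attained by an integer vector.

**Problem 5.1.** Given $0<R\le\nu(E)$, find
$$\sigma^*:=\min\{\sigma(\operatorname{supp}x): x\in P\cap\mathbb Z^E,\ wx\ge R\}.$$

This includes balanced assignments, arborescences and common bases. We relax the profit slightly, and we do not relax the spread.

**Theorem 5.2.** *Let $0<\varepsilon<1/3$. Assume that for every $F\subseteq E$ an integer $x\in P$ with support in $F$ and $wx\ge(1-\varepsilon)\nu(F)$ can be found in time $\Upsilon(|F|)$, where $\Upsilon(k)/k\ge1$ is nondecreasing. Then an integer $x\in P$ with*
$$wx\ge(1-3\varepsilon)R\qquad\text{and}\qquad\sigma(\operatorname{supp}x)\le\sigma^*$$
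*can be found in time $O(e^{200/\varepsilon}\,\Upsilon(m)\log m)$.*

For unweighted matroid intersection and fixed $\varepsilon$, Blikstad and Tu [3] give a randomized subroutine with nearly linear running time and number of independence queries. Each call may be repeated $O(\log m)$ times to make errors unlikely. So the $\Omega(m^2)$ queries of Theorem 4.1 drop to $m\log^{O(1)}m$.

Theorem 5.2 rests on the following substitute for convexity.

**Theorem 5.3.** *Let $0<\varepsilon<1$ and $T\ge e^{200/\varepsilon}$. If $F_0,\dots,F_T$ is a sliding sequence with $\nu(F_j)\ge R$ for every $j$, then $\nu(F_j\cap F_{j+1})\ge(1-\varepsilon)R$ for some $j$.*

The bound on $T$ depends neither on $m$ nor on the polymatroids or the profits. No attempt is made to optimize the constant.

### 5.1 Proof of Theorem 5.3

Let $h\ge2$ be an integer and $H_h:=\sum_{s=1}^h1/s$. For a sequence $z_1,\dots,z_{3h}$ of numbers or vectors and for $h<i\le2h$, define the convex combinations
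$$\overleftarrow z_i:=\frac1{H_h}\sum_{s=1}^h\frac{z_{i-s}}s,\qquad \overrightarrow z_i:=\frac1{H_h}\sum_{s=1}^h\frac{z_{i+s}}s .$$
The first lemma is the classical estimate for the discrete Hilbert transform, as used for triangular truncation by Kwapień and Pełczyński [18].

**Lemma 5.4.** *If the numbers $z_j$ lie in an interval of length $d$, then the mean of $|\overleftarrow z_i-\overrightarrow z_i|$ over $h<i\le2h$ is at most $8d/\ln h$.*

*Proof.* For $0<\theta\le\pi$ we have $\big|\sum_{s\le h}\sin(s\theta)/s\big|\le1+\pi$. Indeed, the terms with $s\le1/\theta$ contribute at most 1. By Abel summation, the others contribute at most $\theta/\sin(\theta/2)\le\pi$.

Translate the sequence so that $|z_j|\le d/2$, and extend it by zeros. The map $z\mapsto\overleftarrow z-\overrightarrow z$ is a convolution whose Fourier multiplier has modulus at most $2(1+\pi)/H_h$. Parseval's identity gives
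$$\sum_i(\overleftarrow z_i-\overrightarrow z_i)^2\le\frac{3h(1+\pi)^2d^2}{H_h^2}.$$
The claim follows from the Cauchy–Schwarz inequality, since $\sqrt3(1+\pi)<8$ and $H_h>\ln h$. ∎

The second lemma is a polymatroid form of Greene's multiple exchange property [13].

**Lemma 5.5.** *Let $\alpha,\beta\ge0$ with $\alpha+\beta\in P(f)$, and let $q\in P(f)$. There is a vector $0\le z\le q$ such that $\alpha+q-z\in P(f)$ and $\beta+z\in P(f)$.*

*Proof.* The function $f_\alpha(X):=\min_{Y\supseteq X}(f(Y)-\alpha(Y))$ is a polymatroid function, and $\alpha+P(f_\alpha)\subseteq P(f)$. The same holds for $\beta$. For $Y,Z\supseteq X$ we have
$$f(Y)-\alpha(Y)+f(Z)-\beta(Z)\ge f(Y\cap Z)+f(Y\cup Z)-(\alpha+\beta)(Y\cup Z)\ge f(X).$$
Hence $q\in P(f_\alpha+f_\beta)=P(f_\alpha)+P(f_\beta)$. Let $z$ be the second summand in such a decomposition of $q$. ∎

We would like to combine the $E^+$ parts of earlier solutions with the $E^-$ parts of later ones. Lemma 5.4 is of no direct use for this, because the solutions may have disjoint supports. Lemma 5.5 lets us represent all of them inside one reference vector $q$, where averaging works. The price is that only half of the profit missing from $q$ is recovered.

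**Lemma 5.6.** *Let $F_1,\dots,F_{3h}$ be sliding with $\nu(F_j)\ge R$ for every $j$. Let $q\in P$ have its support in every $F_j$, and let $wq\le R$. Then for some $i$,*
$$\nu(F_i\cap F_{i+1})\ge\frac{R+wq}2-\frac{12R}{\ln h}.$$

*Proof.* Choose $x_j\in P$ with support in $F_j$ and $wx_j=R$. Write $x_j=\alpha_j+\beta_j$, where $\alpha_j$ is supported in $E^+$ and $\beta_j$ in $E^-$. Apply Lemma 5.5 to $\alpha_j,\beta_j,q$, obtaining $z_j$ for $f_1$ and $\zeta_j$ for $f_2$. For $h<i\le2h$, put
$$d_i:=\max\big(0,\ \overleftarrow z_i-\overrightarrow z_i,\ \overleftarrow\zeta_i-\overrightarrow\zeta_i\big),\qquad y_i:=\tfrac12\big(\overleftarrow\alpha_i+\overrightarrow\beta_i+q-d_i\big),$$
where the maximum is taken coordinatewise. Since $0\le d_i\le q$ and the sequence is sliding, $y_i$ is nonnegative and supported in $F_i\cap F_{i+1}$.

By convexity, the vectors $\overleftarrow\alpha_i+q-\overleftarrow z_i$ and $\overrightarrow\beta_i+\overrightarrow z_i$ belong to $P(f_1)$. Their midpoint dominates $y_i$, so $y_i\in P(f_1)$. In the same way, $y_i\in P(f_2)$.

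As $w\overrightarrow\beta_i=R-w\overrightarrow\alpha_i$, we have
$$2wy_i=R+wq+\big(w\overleftarrow\alpha_i-w\overrightarrow\alpha_i\big)-wd_i .$$
Apply Lemma 5.4 to the numbers $w\alpha_j\in[0,R]$, and for each $e\in E$ to the numbers $z_j(e),\zeta_j(e)\in[0,q(e)]$. It shows that the mean of $2wy_i$ is at least
$$R+wq-\frac{8R+16wq}{\ln h}\ \ge\ R+wq-\frac{24R}{\ln h}.\qquad∎$$

*Proof of Theorem 5.3.* Let $\eta_k:=(3/4)^k$, and let $k^*$ be the least index with $\eta_{k^*}\le\varepsilon$. Put
$$h_k:=\lceil e^{48/\eta_k}\rceil,\qquad T_k:=\prod_{k\le j<k^*}3h_j .$$
Then $\ln T_0\le\sum_{j<k^*}50/\eta_j\le200/\varepsilon$, so $T_0\le T$.

We claim that for each $k\le k^*$ there is an $s$ with
$$\nu(F_s\cap F_{s+T_k})\ge(1-\eta_k)R .$$
This is trivial for $k=0$. Assume it for some $k<k^*$, and take $q\in P$ supported in $F_s\cap F_{s+T_k}$ with $wq=(1-\eta_k)R$. Its support also lies in all the intermediate sets. Apply Lemma 5.6 to the sets $F_{s+jT_{k+1}}$ with $1\le j\le3h_k$. The intersection of two consecutive ones has value at least
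$$R-\frac{\eta_kR}2-\frac{\eta_kR}4=(1-\eta_{k+1})R .$$
This proves the claim. The case $k=k^*$ is the theorem, since $T_{k^*}=1$. ∎

### 5.2 The Algorithm

Let $x[l,r]$ be the vector returned by the subroutine for the window $[l,r]$. Results are stored, so that no window is solved twice. Call the window *high* if $wx[l,r]\ge(1-\varepsilon)R$, and *fair* if $wx[l,r]\ge(1-\varepsilon)^3R$. Empty windows are neither.

**Algorithm 1** (Sweep with slack)

1. $l:=1$
2. **repeat**
3. &emsp; Test the windows starting at $l$ with lengths $1,2,4,\dots$, ending with $[l,m]$, until one is high.
4. &emsp; **if** none is high **then** RETURN a recorded window of minimum spread and its vector
5. &emsp; Find by bisection an $r$ such that $[l,r]$ is high and $[l,r-1]$ is not.
6. &emsp; Find by bisection an $s$ with $l\le s\le r$ such that $[s,r]$ is fair and $[s+1,r]$ is not.
7. &emsp; Record $[s,r]$ and set $l:=s+1$.

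Bisection needs no monotonicity here, as it simply maintains one position that passes the test and one that fails it. In line 5 it starts from the successful window of line 3 and the preceding one, which may be empty.

*Proof of Theorem 5.2.* Let $l_j,r_j,s_j$ be the values in the $j$-th iteration. The guarantee of the subroutine gives
$$\nu([l_j,r_j])\ge(1-\varepsilon)R,\qquad\nu([l_j,r_j-1])<R,\qquad\nu([l_{j+1},r_j])<(1-\varepsilon)^2R. \tag{2}$$

Let $[l^*,r^*]$ be a window with value at least $R$ and spread $\sigma^*$. Consider the last iteration $j$ with $l_j\le l^*$. The window $[l_j,m]$ is high, so this iteration does not stop in line 4. By (2) we have $r_j\le r^*$, and by the choice of $j$ we have $s_j\ge l^*$. Thus a recorded window lies inside $[l^*,r^*]$. Every recorded window is fair, so the output is correct.

By (2), both $l_j$ and $r_j$ are strictly increasing. Fix an element $e_k$. The windows $[l_j,r_j]$ containing it come from consecutive iterations, and they form a sliding sequence with $E^+=\{e_k,\dots,e_m\}$. Two consecutive ones meet in $[l_{j+1},r_j]$. By (2) and Theorem 5.3, applied with $(1-\varepsilon)R$ in place of $R$, there are at most $e^{200/\varepsilon}+1$ of them.

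Hence the windows $[l_j,r_j]$ have total length $O(e^{200/\varepsilon}m)$. Iteration $j$ tests $O(\log m)$ windows, each at most twice as long as $[l_j,r_j]$. The final, unsuccessful iteration tests windows of total length $O(m)$. The time bound follows from $\Upsilon(k)\le k\Upsilon(m)/m$. ∎

### 5.3 The Dependence on $\varepsilon$

The exponential bound in Theorem 5.3 is necessary.

**Theorem 5.7.** *For every $L\ge1$ there is a bipartite multigraph and a sliding sequence $F_1,\dots,F_{2^L}$ of edge sets with the following properties. Each $F_j$ contains a perfect matching, of size $R$ say, and every matching in $F_j\cap F_{j+1}$ has size at most $\big(1-\frac1{2L+1}\big)R$.*

*Proof.* Take a complete binary tree of depth $L$, with leaves $1,\dots,2^L$ from left to right. Let $\Lambda$ be the set of all labellings that give each tree node of depth $\ell$ a number from $\{0,\dots,2(L-\ell)+1\}$. For $\lambda\in\Lambda$, let $\lambda[j]$ be the first label from $\{0,1\}$ on the path from the root to leaf $j$.

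Let $\Lambda_{j,\ell,\beta}$ consist of the labellings for which this label is $\beta$ and occurs at depth $\ell$. For fixed $j$, these $2L+2$ classes partition $\Lambda$. The class $\Lambda_\beta:=\Lambda_{j,0,\beta}$ does not depend on $j$.

For $\ell<L$, let $v$ and $v'$ be the nodes of depths $\ell$ and $\ell+1$ on the path to $j$. Replacing their labels $(\beta,\gamma)$ by $(\gamma+2,\beta)$ is a bijection $\Lambda_{j,\ell,\beta}\to\Lambda_{j,\ell+1,\beta}$. It changes $\lambda[i]$ only for leaves $i$ in the subtree of the sibling of $v'$, and these all lie on one side of $j$. Flipping the label of leaf $j$ is a bijection $\Lambda_{j,L,1}\to\Lambda_{j,L,0}$ that changes only $\lambda[j]$. Using the inverse maps for $\beta=0$, we get a chain
$$\Lambda_{j,0,1}\to\dots\to\Lambda_{j,L,1}\to\Lambda_{j,L,0}\to\dots\to\Lambda_{j,0,0}.$$
In particular, all classes have the same size $k$. The maps of the chain together form a perfect matching $Q_j$ between a left copy of $\Lambda\setminus\Lambda_0$ and a right copy of $\Lambda\setminus\Lambda_1$. Its size is $R=(2L+1)k$.

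Let the multigraph be the disjoint union of the edge sets $Q_j$. If the ends of an edge of $Q_j$ agree in $\lambda[i]$ for all $i\ge j$, put this edge into $F_j,\dots,F_{2^L}$. Otherwise they agree for all $i<j$, and we put it into $F_1,\dots,F_j$. The sequence is sliding and $Q_j\subseteq F_j$.

The ends of every edge of $F_i\cap F_{i+1}$ agree in $\lambda[i]$. These edges are therefore covered by the left nodes with $\lambda[i]=0$ and the right nodes with $\lambda[i]=1$. This cover has size $|\Lambda|-2k=R-k$. ∎

### 5.4 Submodular Flows

Algorithm 1 also balances the costs on the support of a general submodular flow. Call a submodular flow *feasible* if $0\le x\le u$, and assume that one exists. Let $t(v)$ be an upper bound on $\varrho_x(v)+\delta_x(v)$ over all feasible flows, and let $W:=\sum_{v\in V}t(v)$. In a transportation problem, for example, $W$ is twice the total supply. Let $\mu$ be the maximum number of pairwise disjoint nonempty windows that each support a feasible flow.

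**Theorem 5.8.** *For $0<\varepsilon<1$, with $O(e^{16/\varepsilon}\mu\log m)$ submodular function minimizations one can find a window with the following properties. Its spread is at most that of the support of any feasible flow, and it supports a vector $0\le x\le u$ with*
$$\partial_x(X)\le b(X)+\varepsilon W\qquad\forall X\subseteq V. \tag{3}$$

*Proof.* Call a window high if it supports a feasible flow, and fair if it supports a vector $0\le x\le u$ satisfying (3). By Theorem 2.7, each test is one submodular function minimization. If the empty window is fair, return it. Otherwise run Algorithm 1. Correctness follows as before.

Let $h:=\lceil e^{16/\varepsilon}\rceil$, and suppose that $3h$ consecutive windows $[l_j,r_j]$ share an edge. Split their feasible flows as $x_j=\alpha_j+\beta_j$ along $E^+$ and $E^-$. The vector $y_i:=\overleftarrow\alpha_i+\overrightarrow\beta_i$ satisfies $0\le y_i\le u$ and is supported in the intersection of two consecutive windows. It differs from the feasible flow $\overrightarrow x_i$ by $\overleftarrow\alpha_i-\overrightarrow\alpha_i$.

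Apply Lemma 5.4 to the numbers $\partial_{\alpha_j}(v)\in[-t(v),t(v)]$ for each node $v$. For some $i$ we get
$$\sum_{v\in V}\big|\partial_{\overleftarrow\alpha_i}(v)-\partial_{\overrightarrow\alpha_i}(v)\big|\le\frac{16W}{\ln h}\le\varepsilon W.$$
Since $\partial$ is modular, $y_i$ satisfies (3). This contradicts line 6.

So each edge lies in fewer than $3h$ of the windows $[l_j,r_j]$. These windows are intervals, and at most $\mu$ of them are pairwise disjoint, so some $\mu$ edges meet all of them. Therefore there are $O(h\mu)$ iterations, each with $O(\log m)$ tests. ∎

## 6 Conclusions

For exact solutions, the classical sweep is essentially optimal. This holds unconditionally for matroid intersection with rank oracles. For assignments, directed paths and arborescences it holds among combinatorial algorithms, conditionally on the 4-clique hypothesis. If a fixed fraction of the profit may be lost, balancing a polymatroid intersection costs only a logarithmic factor more than approximating it.

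Two questions remain open. If $\omega>2$, the exponent of the Balanced Assignment Problem is only located between that of 4-clique detection and $\omega+1$. Moreover, Theorem 5.7 limits the method of Section 5, but it does not exclude a different algorithm with polynomial dependence on $1/\varepsilon$.
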